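# A Short Proof of the Optimal Bounds for Quantum Junta Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Gao and Yao determined the quantum query complexity of testing $k$-juntas at distance $\varepsilon$. We give a simpler proof of their theorem. For large $k$, $n\ge2k$ and $2^{-k/16}\le\varepsilon\le1/16$, the bounds are as follows.

- **Boolean functions:** $\Theta(\sqrt{k/\varepsilon})$.
- **Unitaries:** $\Theta(\sqrt k/\varepsilon)$ with inverse queries, and $\Theta(k/(\varepsilon^2\log k))$ without them.
- **Channels:** $\Theta(k/(\varepsilon^2\log k))$.

We also recover their Boolean bound for arbitrarily small $\varepsilon$. The main simplification is a tester that mixes all influence scales in one quantum walk, so it never has to find the right scale. The sample tester becomes a linear combination of union sizes, and the forward-only lower bound becomes an application of Cauchy's estimate.

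## 1 Introduction

A function, unitary or channel on $n$ bits or qubits is a $k$-junta if it involves at most $k$ of them. A junta tester must tell such an object from one that is $\varepsilon$-far from all $k$-juntas. Quantum testers were developed in [AS07, ABRW16] for functions, in [Wan11, CNY23] for unitaries, and in [BY25] for channels. Each left a gap to the known lower bounds.

Bao, Gao and Yao [BGY26] closed these gaps. They reduce the upper bounds to *union size testing*, which asks whether a random subset always lies in one set of size $k$. The reduction is short, but the testers and the matching lower bounds take over forty pages. We keep the reduction and replace the three hardest arguments.

### 1.1 Main results

**Theorem 1.1** (Junta testing [BGY26]). *Let $k\ge1$ and $n\ge2k$.*

1. *For $0<\varepsilon\le1/8$, put $L=1+\max\{0,\log(\varepsilon2^k)\}$. Testing Boolean $k$-juntas has query complexity $\Theta(\min\{2^{n/2},\sqrt{L/\varepsilon}\})$. This is $\Theta(\sqrt{k/\varepsilon})$ when $\varepsilon\ge2^{-k/16}$.*
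2. *For $0<\varepsilon\le1/4$, testing $k$-junta unitaries with forward and inverse queries has query complexity $\Theta(\sqrt k/\varepsilon)$. The lower bound allows controlled queries.*
3. *For large $k$ and $2^{-k/16}\le\varepsilon\le1/16$, testing $k$-junta unitaries with forward queries only has query complexity $\Theta(k/(\varepsilon^2\log k))$.*
4. *In the same range, testing $k$-junta channels has query complexity $\Theta(k/(\varepsilon^2\log k))$. The lower bound holds for unitary channels.*

*The testers in 3 and 4 are nonadaptive and use product inputs, single-qubit measurements and no ancillas. All upper bounds hold for every $1\le k<n$ and $0<\varepsilon\le1$, with $\log(ek)$ in place of $\log k$.*

**Theorem 1.2** (Union size testing [BGY26]). *Let $n\ge2k$ and $0<\delta\le1/4$. Problem 3.1 has query complexity $\Theta(\sqrt{k/\delta})$ with a reversible sampler. For large $k$, it has sample complexity $\Theta(k/(\delta\log k))$ with independent samples.*

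No result of [BGY26] is assumed. That paper also reproves the classical lower bound for support size testing [VV11, WY19]. We neither use nor reprove that bound.

### 1.2 Technical overview

**Reversible sampler.** The gap test of [ABRW16] detects $d$ excess coordinates using random sets of inclusion rate about $1/d$. The difficulty is that $d$ is unknown. In [BGY26] it is found by union sampling, a robust threshold test, a rank-sensitive finder and a minimum-marginal estimator.

Our tester never selects $d$. We run the gap test once, with a mixture of inclusion rates. Each scale receives a weight that reflects how many coordinates have marginals at that scale. A crowded scale contributes more to the cost, but its larger weight cancels this contribution. The weights have bounded sum, and a few runs of phase estimation approximate them well enough.

**Independent samples.** Our statistic is a fixed linear combination of the sizes of $O(\log k)$ nested unions. One inequality for the Fejér polynomial gives the expectation gap. There is no Poissonization and no case analysis on the marginals or the residual size.

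**Lower bounds.** The Fejér kernel on two interlaced grids gives explicit moment-matched priors. For forward-only queries, [BGY26] prove an exact classical simulation theorem and apply a support size lower bound. We use independent columns instead. Random phases make the acceptance probability a sum of nonnegative local functions. This bounds it on a complex disc, and Cauchy's estimate finishes the proof.

### 1.3 Related work

**Ideas taken from [BGY26].** We reuse their reduction, their reciprocal cost of a set of coordinates, their initial union with truncation, and their choice of the Fejér polynomial for the sample tester. Our hard instances are their product rotations, their parity-address functions, and a variant of their phase-masked unitaries. Lemmas 2.3, 4.2 and 4.4 follow their arguments. In Lemma 4.2, which matters only for exponentially small $\varepsilon$, we shorten only the cost analysis.

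**Quantum algorithms.** Lemma 3.8 is the construction of [ABRW16] with an arbitrary density of rates. Combining scales in superposition is in the spirit of variable-time search [Amb10].

**Distribution testing.** Polynomial support estimators appear in [WY19, FH25]. Wang [Wang26] gives another optimal tester for singleton samples, using a family of Chebyshev estimators. Extrapolating the number of distinct observations goes back to [GT56].

**Query lower bounds.** Expanding forward queries by visit counts comes from [TW25, Zha19]. Dual witnesses on Chebyshev nodes are classical; see [BT13]. Kayal, Magniez, Sen and Szabó [KMSS26] prove the Boolean $\Omega(\sqrt k)$ bound at constant distance, sharpening [BKT20]. Like our Lemma 3.5, their proof combines a one-coordinate hybrid with Taylor truncation.

### 1.4 Organization

Section 2 collects the tools. Section 3 proves Theorem 1.2. Sections 4, 5 and 6 prove Theorem 1.1 for functions, unitaries and channels.

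## 2 Preliminaries

### 2.1 Notation and access models

Logarithms $\log$ are to base two, and $\lesssim$ hides an absolute constant. A random set of *rate* $x$ contains each element of $[n]$ independently with probability $x$. Testers succeed with probability at least $2/3$, and costs are worst-case.

A Boolean query is $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. A unitary query applies $U$ or $U^\dagger$ in the *standard model*, and only $U$ in the *forward-only model*. A channel query applies the channel once.

A *reversible sampler* for a random set $X\subseteq[n]$ is a unitary $A$ such that measuring a designated register of $A|0\rangle$ gives $X$. A query applies $A$ or $A^\dagger$. Our testers use no controlled queries.

### 2.2 Junta classes and influence

A $T$-junta function depends only on the coordinates in $T$. A $T$-junta unitary or channel is the identity outside $T$. A $k$-junta is a $T$-junta with $|T|\le k$.

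Functions are compared in normalized Hamming distance. For unitaries and channels,
$$\operatorname{dist}(U,V)^2=1-2^{-n}|\operatorname{Tr}U^\dagger V|,\qquad \operatorname{dist}(\Phi,\Psi)^2=\tfrac12\|v(\Phi)-v(\Psi)\|_2^2,$$
where $v$ denotes the normalized Choi state. We write $\Phi_U$ for the channel of $U$.

The *spectral sample* of $f$ is a set $X$ drawn with the squared Fourier coefficients of $(-1)^f$ as probabilities. For a channel, it is the support of the Pauli string obtained by measuring the Choi state in the Bell basis. For $U$, it is that of $\Phi_U$, so the string $\sigma$ has probability $4^{-n}|\operatorname{Tr}\sigma U|^2$. In all cases put $\operatorname{Inf}_{\overline T}=\Pr[X\not\subseteq T]$. This is zero for a $T$-junta.

**Fact 2.1.** *Suppose the input is $\varepsilon$-far from all $k$-juntas and $|T|\le k$. Then $\operatorname{Inf}_{\overline T}\ge\varepsilon$ for functions [ABRW16, Lemma 2.14]. Also $\operatorname{Inf}_{\overline T}\ge\varepsilon^2/4$ for unitaries [Wan11; CNY23, Lemma 2.2] and for channels [BY25, Corollary 13].*

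**Fact 2.2.** *The spectral sample of a function, or of a unitary in the standard model, has a reversible sampler costing one query [AS07, CNY23]. For a channel, one query on a random product input, followed by single-qubit measurements and using no ancillas, gives a set $X'$ with*
$$\tfrac23\operatorname{Inf}_{\overline T}\le\Pr[X'\not\subseteq T]\le\operatorname{Inf}_{\overline T}\quad\text{for all }T$$
*[BY25, Lemma 20].*

**Lemma 2.3.** *If $U$ has $\operatorname{Inf}_{\overline T}\ge2\varepsilon^2$ whenever $|T|\le k$, then $U$ is $\varepsilon$-far from all $k$-junta unitaries and $\Phi_U$ is $\varepsilon$-far from all $k$-junta channels.*

*Proof.* Write $v(\Phi_U)=uu^\dagger$ and $\iota=\operatorname{Inf}_{\overline T}$. Let $P$ project onto the Bell vectors supported in $T$, so $\|Pu\|^2=1-\iota$. The Choi state of a $T$-junta is supported on the image of $P$. Hence a $T$-junta unitary has squared distance at least $1-\sqrt{1-\iota}\ge\iota/2$ from $U$. A $T$-junta channel has squared distance at least
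$$\tfrac12\|uu^\dagger-Puu^\dagger P\|_2^2=\tfrac12\bigl(1-(1-\iota)^2\bigr)\ge\iota/2$$
from $\Phi_U$. ∎

### 2.3 The Fejér polynomial and the doubling test

Define the polynomial $F_M$ of degree $M-1$ by
$$F_M(\sin^2\theta)=\Bigl|\frac1M\sum_{m<M}e^{2im\theta}\Bigr|^2=\frac{\sin^2M\theta}{M^2\sin^2\theta}.$$
For $\lambda\in[0,1]$ we have $0\le F_M(\lambda)\le F_M(0)=1$ and $\lambda F_M(\lambda)\le M^{-2}$.

**Lemma 2.4.** *Let $M$ be a power of two and $\lambda\in[0,1]$.*

1. *$1-M^2\lambda\le F_M(\lambda)\le F_{M'}(\lambda)$ for every power of two $M'\le M$.*
2. *If $M\ge2$, then $F_M(\lambda)\le1/(1+M^2\lambda/4)$.*
3. *If $1/4\le M^2\lambda\le2$, then $F_M(\lambda)-F_{2M}(\lambda)\ge1/50$.*
4. *The absolute values of the coefficients of $F_M(1-y)$ sum to at most $9^M$.*

*Proof.* The double-angle formula gives $F_{2M}=F_M(1-M^2\lambda F_M)$. So $0\le F_M-F_{2M}\le M^2\lambda$, and $1/F_{2M}\ge1/F_M+M^2\lambda$ whenever $F_{2M}>0$. Summing from $F_1=1$ proves 1 and 2.

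For 3, write $\lambda=\sin^2\theta$ with $\theta\in[0,\pi/2]$. The difference is $\sin^4(M\theta)/(M^2\lambda)$, and $1/2\le M\theta\le\pi/\sqrt2$.

For 4, we have $F_M(1-y)=U_{M-1}(\sqrt y)^2/M^2$. The Chebyshev recurrence $U_{m+1}(x)=2xU_m(x)-U_{m-1}(x)$ bounds the absolute coefficient sum of $U_m$ by $3^m$. ∎

We use the following form of phase estimation [Kit95]. For projectors $P,Q$, put $W=(2P-I)(I-2Q)$. The *doubling test of length $M$* has stages $m=1,2,4,\dots,M/2$. Stage $m$ is a Hadamard test of $W^m$, which passes with Kraus operator $(I+W^m)/2$. The test passes if every stage does.

**Lemma 2.5.** *On a unit vector $v$ in the image of $P$, the test passes with probability $\langle v,F_M(PQP)v\rangle$. If $Q=A^\dagger\Pi A$ and $P,\Pi$ are known, it uses $O(M)$ uncontrolled queries to $A,A^\dagger$.*

*Proof.* The overall Kraus operator is $G=\frac1M\sum_{m<M}W^m$. By diagonalizing $W$, we get $G^\dagger G=F_M((2I-W-W^\dagger)/4)$. On the image of $P$, the operator $(2I-W-W^\dagger)/4$ equals $PQP$. To control $I-2Q=A^\dagger(I-2\Pi)A$, it suffices to control the middle factor. ∎

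## 3 Union Size Testing

**Problem 3.1** [BGY26]. Let $1\le k<n$ and $0<\delta\le1$. For an unknown random set $X\subseteq[n]$, distinguish the following cases.

- (YES) Some $K$ with $|K|\le k$ contains $X$ almost surely.
- (NO) $\Pr[X\not\subseteq T]\ge\delta$ for every $T$ with $|T|\le k$.

Write $a_j=\Pr[j\in X]$ and $p(S)=\Pr[X\cap S\ne\varnothing]$.

### 3.1 Upper bound from independent samples

**Theorem 3.2.** *Problem 3.1 can be solved with a fixed number $O(k/(\delta\log(ek)))$ of independent samples.*

Replace $X$ by the union of $\lceil1/\delta\rceil$ samples. We may then assume $\delta=1/2$. In the NO case, the expected number of samples until their union exceeds size $k$ is at most $2(k+1)$. This settles bounded $k$, so let $k$ be large.

Let $D$ be the largest power of two not exceeding $(\log k)/100$, and set
$$m=\lceil32k/D^2\rceil,\quad t=Dm=\Theta(k/\log k),\quad \kappa=D^2m/4\in[8k,9k],\quad b=k^{0.1}.$$
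Write $G(y)=yF_D(1-y)=\sum_{r=1}^Dc_ry^r$. Then $\sum_rc_r=1$ and $\sum_r|c_r|\le9^D\le k^{0.04}$. The tester has two steps.

(a) Let $J$ be the union of $t$ samples. Reject if $|J|>k$. Otherwise put $\ell=k-|J|$.

(b) Let $Y=X\setminus J$ if this set has size at most $b$, and $Y=\varnothing$ otherwise. Draw $t$ copies of $Y$ and accept exactly when
$$V=\sum_{r=1}^Dc_r\,|Y_1\cup\dots\cup Y_{rm}|\le\ell+k^{0.8}.$$

**Lemma 3.3** (Initial union). *With probability $1-o(1)$, either $|J|>k$ or both of the following hold: $a_j\le b/k$ for all $j\notin J$, and $\Pr_X[|X\setminus J|>b]\le1/4$.*

*Proof.* Fix $k+1$ coordinates with $a_j>b/k$, or all of them if there are fewer. They all lie in $J$ except with probability $(k+1)e^{-bt/k}=o(1)$. This handles the first condition.

Let $g(J)=\Pr_X[|X\setminus J|>b]$ for $|J|\le k$, and $g(J)=0$ otherwise. Then $g$ is nonincreasing in $J$. At most $k/b+1$ samples can add more than $b$ elements to a union of size at most $k$. Therefore $t\,\mathbb E g(J)\le k/b+1$, so $\mathbb Eg(J)=o(1)$. Apply Markov's inequality. ∎

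*Proof of Theorem 3.2.* Fix $J$ with $|J|\le k$. Changing one $Y_i$ changes $V$ by at most $bk^{0.04}$. The Efron–Stein inequality gives $\operatorname{Var}V\le k^{1.28}$, so $|V-\mathbb EV|\le k^{0.7}$ with probability $1-o(1)$. With $a_j'=\Pr[j\in Y]$,
$$\mathbb EV=\sum_j\bigl(1-G((1-a_j')^m)\bigr).$$

*YES instances.* At most $\ell$ of the $a'_j$ are nonzero. Since $G\ge0$ on $[0,1]$ and $G(1)=1$, we have $\mathbb EV\le\ell$.

*NO instances.* For $y=(1-a)^m>0$ we have $1/y\ge1+ma$. Lemma 2.4(2) gives
$$G(y)\le\frac1{1/y+(D^2/4)(1/y-1)}\le\frac1{1+\kappa a},$$
and the final bound also holds at $y=0$.

Assume the two conditions of Lemma 3.3. Let $T$ consist of $\ell$ coordinates outside $J$ with the largest $a_j'$, and let $u\le b/k$ be the largest remaining value. Then
$$\sum_{j\notin T}a'_j\ge\Pr[X\not\subseteq J\cup T]-\tfrac14\ge\tfrac14.$$
Consequently
$$\mathbb EV\ge\sum_j\frac{\kappa a_j'}{1+\kappa a_j'}\ge\frac{\ell\kappa u+\kappa/4}{1+\kappa u}=\ell+\frac{\kappa/4-\ell}{1+\kappa u}\ge\ell+\frac{k}{1+9b}.$$
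The last term is $\Omega(k^{0.9})$, so the tester rejects with probability $1-o(1)$. ∎

### 3.2 Lower bound from independent samples

**Lemma 3.4** (Priors). *For every integer $D\ge1$ there are finitely supported distributions $\pi_0,\pi_1$ of an angle $\theta$ with the following properties.*

1. *They give the same mean to $e^{2ir\theta}$ for $|r|\le D$, and hence to every polynomial of degree at most $D$ in $\sin^2\theta$.*
2. *With probability at least $9/10$, at most $m/3$ of $m$ independent draws from $\pi_0$ are nonzero.*
3. *Under $\pi_1$, always $\sin^2\theta\ge(30D)^{-2}$.*

*Proof.* Put $N=30D$ and $M=N-D$. For $c\in\{0,1\}$, let $\pi_c$ give mass $\frac MNF_M(\sin^2\theta)$ to each point $\theta=\pi(j+c/2)/N$ with $0\le j<N$.

For $|r|\le D$, the function $MF_M(\sin^2\theta)e^{2ir\theta}$ is a Laurent polynomial in $e^{2i\theta}$ of degree less than $N$. Its average over either grid is therefore its constant coefficient. For $r=0$ that coefficient is $1$, so both measures are probability distributions, and 1 follows.

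Since $\pi_0(0)=29/30$, Markov's inequality gives 2. Part 3 follows from $\sin(\pi/2N)\ge1/N$. ∎

Given $\lambda\in[0,1]^m$, a *$\lambda$-matrix* is a Boolean matrix $X$ with $m$ columns and independent entries $X_{zj}\sim\mathrm{Bern}(\lambda_j)$. We regard each row $X_z$ as a subset of $[m]$. Call a function of $X$ *$q$-local* if it takes values in $[0,1]$ and is a sum of nonnegative functions that each depend on at most $q$ rows.

**Lemma 3.5** (Local functions). *There is a constant $c>0$ with the following property. For large $m$ and $0<\delta\le1/4$, there are two priors on $\lambda\in[0,1]^m$.*

- *Under the sparse prior, at most $m/3$ of the $\lambda_j$ are nonzero with probability at least $9/10$.*
- *Under the dense prior, every $\lambda_j\ge12\delta/m$.*

*If $q\le cm/(\delta\log m)$, the means of any $q$-local function of a $\lambda$-matrix under the two priors differ by at most $2/\sqrt m$.*

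*Proof.* Take $D=\lceil2\log m\rceil$ and $\beta=12\delta(30D)^2/m\le1$. Set $\lambda_j=\beta\sin^2\theta_j$, with the $\theta_j$ drawn independently from $\pi_0$ for the sparse prior and from $\pi_1$ for the dense prior.

Fix all parameters but one, and call it $x$. The mean of the function is then a polynomial $\varphi(x)$. It is a nonnegative combination of terms $x^i(1-x)^{i'}$ with $i+i'\le q$. For complex $x$, put $\rho=|x|+|1-x|\ge1$. Comparing term by term gives
$$|\varphi(x)|\le\rho^q\,\varphi(|x|/\rho)\le\rho^q\le e^{2q|x|}.$$
By Cauchy's estimate on $|x|=2\beta$, the coefficient of $x^i$ has modulus at most $e^{4q\beta}(2\beta)^{-i}$. So on $[0,\beta]$, $\varphi$ is within $e^{4q\beta}2^{-D}$ of its Taylor polynomial of degree $D$. That polynomial has the same mean under both priors.

Switching the $m$ parameters one at a time therefore changes the mean by at most $2me^{4q\beta}2^{-D}$. This is at most $2/\sqrt m$ when $q\le(\ln m)/(8\beta)=\Theta(m/(\delta\log m))$. ∎

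**Corollary 3.6.** *For large $k$, $n\ge2k$ and $\delta\le1/4$, Problem 3.1 requires $\Omega(k/(\delta\log k))$ independent samples.*

*Proof.* Take $m=2k$ and use the $q$ rows of a $\lambda$-matrix as samples. The acceptance probability is $q$-local. The sparse prior gives a YES instance with probability at least $9/10$. The dense prior always gives a NO instance, since $1-e^{-6\delta}\ge\delta$. The two means are thus at least $3/5$ and at most $1/3$. Apply Lemma 3.5. ∎

### 3.3 Upper bound from a reversible sampler

**Theorem 3.7.** *Problem 3.1 can be solved with $O(\sqrt{k/\delta})$ queries to any reversible sampler $A$ and its inverse.*

Let $\Pi_S$ project onto samples that meet $S$. The *doubling test on $S$* starts from $|0\rangle$ and uses $P=|0\rangle\langle0|$ and $Q=A^\dagger\Pi_SA$. At length $M$ it passes with probability $F_M(p(S))$.

#### 3.3.1 A weighted gap test

For a positive integrable function $\nu$ on $(0,1)$, define
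$$I_d(\nu)=\int_0^1\frac{(1-x)^{d-1}}{x\,\nu(x)}\,dx.$$

**Lemma 3.8.** *Given $\nu$ and a power of two $M$, there is a test with $O(M)$ queries and the following properties.*

1. *It accepts every YES instance with probability at least $1/(1+\int\nu)$.*
2. *For every $d\ge1$ and every set $B$ of $k+d$ coordinates with positive marginals, its acceptance probability is at most $M^{-2}I_d(\nu)\sum_{j\in B}1/a_j$.*

*Proof.* Take an orthonormal basis consisting of a vector $\star$ and the sets $S\subseteq[n]$ with $|S|\le n-k$. Put
$$m_x(S)=x^{|S|}(1-x)^{n-k-|S|},\qquad\mu(S)=\int_0^1\nu(x)m_x(S)\,dx.$$
For a $k$-set $K$, the restriction of $m_x$ to sets disjoint from $K$ is the distribution of a rate-$x$ subset of $[n]\setminus K$. Hence
$$\psi_K=\star+\sum_{S\cap K=\varnothing}\sqrt{\mu(S)}\,|S\rangle$$
has squared norm $1+\int\nu$. Let $\Lambda$ project onto the span of these vectors, and set
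$$P=\Lambda\otimes|0\rangle\langle0|,\qquad Q=\sum_S|S\rangle\langle S|\otimes A^\dagger\Pi_SA.$$
Start from $\star\otimes|0\rangle$ and measure $P$, rejecting on failure. Then run the doubling test of length $M$. By Lemma 2.5, the acceptance probability is
$$\alpha=\langle\Lambda\star,F_M(E)\Lambda\star\rangle,\qquad E=\Lambda\Bigl(\sum_Sp(S)|S\rangle\langle S|\Bigr)\Lambda.$$

*Part 1.* If a $k$-set $K$ contains $X$ almost surely, then $E\psi_K=0$. Since $F_M\ge0$ and $F_M(0)=1$, we get $\alpha\ge|\langle\star,\psi_K\rangle|^2/\|\psi_K\|^2$.

*Part 2.* Let $\psi=\sum_Kc_K\psi_K$ and $f(S)=\sum_{K:K\cap S=\varnothing}c_K$. For each $K$, put $\ell=|B\setminus K|\ge1$. Then
$$\int_0^1\sum_{S\cap K=\varnothing,\ |S\cap B|=1}m_x(S)\,\frac{dx}x=\int_0^1\ell(1-x)^{\ell-1}dx=1.$$
By linearity,
$$\langle\star,\psi\rangle=\sum_Kc_K=\int_0^1\sum_{|S\cap B|=1}m_x(S)f(S)\,\frac{dx}x.$$
The sets with $S\cap B=\{j\}$ have $p(S)\ge a_j$ and total $m_x$-weight $x(1-x)^{d-1}$. Cauchy–Schwarz with weights $\nu(x)m_x(S)p(S)$ therefore gives
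$$|\langle\star,\psi\rangle|^2\le R\sum_S\mu(S)p(S)|f(S)|^2=R\,\langle\psi,E\psi\rangle,\qquad R=I_d(\nu)\sum_{j\in B}\frac1{a_j}.$$
Apply this to $\psi=F_M(E)\Lambda\star$. Since $\lambda F_M(\lambda)\le M^{-2}$, it gives $\alpha^2\le R\alpha/M^2$. ∎

#### 3.3.2 The structure of NO instances

Put $\eta=\delta/(50k)$. Let $S$ be a random set of rate $1/(2k)$, and let $Z=p(S)$.

**Lemma 3.9.** *Consider a NO instance with $\Pr[Z\le\eta]\ge1/80$. Let $K$ consist of $k$ coordinates with the largest marginals. There are an integer $1\le d\le22k$ and a set $K'$ of $d$ further coordinates with the following properties.*

1. *$a_j\ge\delta/(2d)$ for $j\in K$, and $a_j\ge\eta(k/d)^{1/4}$ for $j\in K'$.*
2. *There are disjoint events $\mathcal E_j$, $j\in K$, each of probability at least $1/(160k)$, such that $a_j\le Z\le2a_j$ on $\mathcal E_j$.*

*Proof.* Assign each outcome $X\not\subseteq K$ to one element of $X\setminus K$. Let $b_1\ge b_2\ge\cdots$ be the probabilities assigned to the coordinates outside $K$. They sum to at least $\delta$. Each is at most its coordinate's marginal, and $Z$ is at least the sum of those whose coordinates lie in $S$. Thus
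$$\frac1{80e}\le\mathbb Ee^{-Z/\eta}\le\prod_i\Bigl(1-\frac{1-e^{-b_i/\eta}}{2k}\Bigr)\le\exp\Bigl(-\frac1{4k}\sum_i\min\{1,b_i/\eta\}\Bigr).$$
It follows that $\sum_i\min\{b_i,\eta\}\le22k\eta$.

Let $d$ be the largest index with $b_d\ge\eta\max\{1,(k/d)^{1/4}\}$, or $0$ if there is none. Then $d\le22k$, and
$$\sum_{i>d}b_i\le\eta\sum_{i\le k}(k/i)^{1/4}+\sum_i\min\{b_i,\eta\}\le\bigl(\tfrac43+22\bigr)k\eta<\delta/2.$$
So $d\ge1$ and $b_1\ge\delta/(2d)$. Every marginal in $K$ is at least $b_1$. Taking $K'$ to be the coordinates of $b_1,\dots,b_d$ proves 1.

For 2, let $\mathcal E_j$ be the event that $j\in S$ and $p(S\setminus\{j\})\le\eta$. Its probability is at least $\frac1{2k}\Pr[Z\le\eta]$. Every $j\in K$ has $a_j\ge\delta/(44k)>\eta$. So on $\mathcal E_j$ we have $S\cap K=\{j\}$ and $a_j\le Z\le a_j+\eta\le2a_j$. ∎

#### 3.3.3 Proof of the upper bound

Let $N$ be the power of two with $1/\eta\le N^2<4/\eta$, and let $C$ be a sufficiently large constant power of two. For $s>0$, put $\nu_s(x)=\sqrt{s/x}\,e^{-sx}$, so that $\int_0^1\nu_s\le\sqrt\pi$. The tester has three steps.

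(a) Draw $S$ and run the doubling test of length $CN$ on it. Reject if it fails.

(b) For each $M=1,2,4,\dots,N$, perform $r_M=\lceil\sqrt{N/M}\rceil$ trials. A trial draws a fresh $S$ and runs the doubling test of length $2M$ on it. Let $h_M$ count the trials whose first failure is at the last stage, and put $\widehat w_M=(1+h_M)/r_M$.

(c) Run the test of Lemma 3.8 with length $CN$ and $\nu=\sum_M\widehat w_M\,\nu_{\delta M^2/4}$.

*Proof of Theorem 3.7.* We show that the acceptance probability is at least $1/20$ on YES instances and at most $1/40$ on NO instances. A constant number of repetitions then suffices.

*Query complexity.* The cost is $O(N+\sum_MMr_M)=O(N)=O(\sqrt{k/\delta})$.

*The weights.* The count $h_M$ is binomial with $r_M$ trials and success probability $w_M=\mathbb E[F_M(Z)-F_{2M}(Z)]$. By telescoping, $\sum_Mw_M\le1$. Also $\sum_M1/r_M\le4$, and $\mathbb E[1/(1+\mathrm{Bin}(r,w))]\le1/((r+1)w)$. Therefore
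$$\mathbb E\sum_M\widehat w_M\le5,\qquad\mathbb E\frac1{\widehat w_M}\le\min\Bigl\{\frac1{w_M},r_M\Bigr\}.\tag{1}$$

*YES instances.* We have $Z=0$ with probability at least $1/2$, and then (a) passes. By (1), $\mathbb E\int\nu\le5\sqrt\pi<9$. By Lemma 3.8(1) and Jensen's inequality, (c) accepts with probability at least $1/10$.

*NO instances.* If $\Pr[Z\le\eta]<1/80$, then (a) passes with probability at most $1/80+C^{-2}\le1/40$.

Otherwise take $K,K',d$ from Lemma 3.9. Let $M_*$ be the largest power of two with $M_*^2\le2d/\delta$. Then $M_*\le N$ and $\delta M_*^2=\Theta(d)$. For $M\le M_*$, the parameter $s=\delta M^2/4$ is at most $d/2$, so
$$I_d(\nu_s)\le\frac e{\sqrt s}\int_0^\infty x^{-1/2}e^{-dx/2}dx\lesssim\frac1{\sqrt{sd}}\lesssim\frac1{\delta MM_*}.$$
Since $\nu\ge\widehat w_M\nu_s$, (1) gives
$$\mathbb EI_d(\nu)\lesssim\frac{\min\{1/w_M,\,r_M\}}{\delta MM_*}\qquad\text{for every }M\le M_*.\tag{2}$$

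By Lemma 3.9(1), the classes $K_M=\{j\in K:1/4<M^2a_j\le1\}$ with $M\le M_*$ partition $K$. Lemmas 3.9(2) and 2.4(3) give $w_M\ge|K_M|/(8000k)$. Apply (2) to each nonempty class at its own scale:
$$\mathbb EI_d(\nu)\sum_{j\in K_M}\frac1{a_j}\lesssim\frac{k}{|K_M|\,\delta MM_*}\cdot|K_M|M^2=\frac k\delta\cdot\frac M{M_*}.$$
The sum over $M\le M_*$ is $O(k/\delta)$. For $K'$, apply (2) at $M_*$, where $r_{M_*}\lesssim(k/d)^{1/4}$:
$$\mathbb EI_d(\nu)\sum_{j\in K'}\frac1{a_j}\lesssim\frac{(k/d)^{1/4}}{d}\cdot\frac d{\eta(k/d)^{1/4}}\lesssim\frac k\delta.$$
By Lemma 3.8(2) with $B=K\cup K'$, step (c) accepts with probability $O(k/\delta)/(CN)^2\le1/40$. ∎

### 3.4 Lower bound from a reversible sampler

Let $U_\theta=\bigotimes_{j=1}^{2k}\operatorname{diag}(1,e^{2i\theta_j})$, padded with identities. Its spectral sample contains each $j$ independently with probability $\sin^2\theta_j$. Conjugating $U_\theta$ by Hadamard gates gives a reversible sampler for the same random set.

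**Theorem 3.10.** *For $n\ge2k$ and $\delta\le1/4$, solving Problem 3.1 for this random set requires $\Omega(\sqrt{k/\delta})$ queries to $U_\theta,U_\theta^\dagger$, even with controlled queries.*

*Proof.* At least one query is needed. Suppose that $1\le q\le\sqrt{k/\delta}/90$ queries suffice. Draw the angles independently from $\pi_0$ or $\pi_1$ with $D=2q$.

Under $\pi_0$ the instance is YES with probability at least $9/10$. Under $\pi_1$ every $\sin^2\theta_j\ge2\delta/k$, so the instance is NO because $1-e^{-2\delta}\ge\delta$.

As in [BBC+01], amplitudes are Laurent polynomials of degree at most $q$ in each $e^{2i\theta_j}$. The acceptance probability has degree at most $2q$ in each, so its two means are equal. But they are at least $3/5$ and at most $1/3$. ∎

This completes the proof of Theorem 1.2.

## 4 Junta Boolean Testing

### 4.1 Upper bound

**Theorem 4.1.** *For $1\le k<n$ and $0<\varepsilon\le1$, Boolean $k$-juntas can be tested with $O(\min\{2^{n/2},\sqrt{L/\varepsilon}\})$ queries.*

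Facts 2.1 and 2.2 and Theorem 3.7 give $O(\sqrt{k/\varepsilon})$ at once. This covers $L\ge k/2$. The rest of this subsection is needed only for $\varepsilon<2^{-k/2}$.

We use three standard facts.

- If an event has probability $\iota>0$ under a reversible sampler, one can sample conditioned on it with $O(\iota^{-1/2})$ expected queries, without knowing $\iota$ [BHMT02, Theorem 3].
- $\operatorname{Inf}_{\overline J}=2\Pr[f(x)\ne f(y)]$ for uniform $x,y$ that agree on $J$ [ABRW16, Section 2.4].
- A point of a set of density $\mu$ in a Boolean cube has on average at least $\log(1/\mu)$ neighbors outside the set [OD14, Theorem 2.39].

**Lemma 4.2** (Partial recovery, after [BGY26]). *Put $\tau=10^{-5}\varepsilon$. With $O(\varepsilon^{-1/2}+k^2\log(ek))$ queries one can find a set $J$ of relevant coordinates with the following property. If $f$ is a $k$-junta with relevant set $K$, then with probability at least $9/10$, either $\operatorname{Inf}_{\overline J}\le\tau$ or $|K\setminus J|\le2(L-1)$.*

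*Proof.* Start with $J=\varnothing$. A round draws a pair $x,y$ as above conditioned on $f(x)\ne f(y)$, and a spectral sample conditioned on leaving $J$. Then, for each $u\in\{x,y\}$, it repeats the following $\lceil4k\ln(2k)\rceil$ times. It draws $R$ of rate $1/(2k)$, fixes the coordinates outside $R$ as in $u$, and takes a spectral sample of the restriction. The round adds all sampled coordinates to $J$. All of them are relevant, and at least one is new.

The procedure stops when its query budget runs out. Both alternatives persist as $J$ grows. By Markov's inequality, it suffices to bound the expected cost of reaching one of them on a $k$-junta.

Consider a round that starts with $\iota=\operatorname{Inf}_{\overline J}>\tau$, and let $h'$ be the value of $|K\setminus J|$ after it. Condition on $x_J$, and view $f$ as a function of the $h$ coordinates in $K\setminus J$. Let $\mu$ be the density of its less frequent value, breaking ties arbitrarily. Then $\iota\ge2^{-|J|}\mu$.

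One of $x,y$ is uniform among the points with that value. The expected number of these $h$ coordinates that are not sensitive there is at most $h+\log\mu\le\log(2^k\iota)$. A sensitive coordinate $j$ is found whenever $R\cap K=\{j\}$, which has probability at least $1/(4k)$. So all of them are found with probability at least $1/2$. By Markov's inequality, $h'\le2\log(2^k\iota)$ with probability at least $1/4$. Hence
$$\iota^{-1/2}\le4\,\mathbb E\min\{\tau^{-1/2},\,2^{k/2-h'/4}\}.$$
Until an alternative holds, the values $h'$ are distinct, and all but the last exceed $2(L-1)$. The conditional sampling therefore has total expected cost
$$O\Bigl(\tau^{-1/2}+\sum_{h'>2(L-1)}2^{k/2-h'/4}\Bigr)=O(\varepsilon^{-1/2}).$$
The restrictions cost $O(k\log(ek))$ in each of at most $k$ rounds. ∎

*Proof of Theorem 4.1.* Suppose $L<k/2$, so that $k^2\log(ek)\lesssim\varepsilon^{-1/2}$. Find $J$, and reject if $|J|>k$. Otherwise put $k'=\min\{\lfloor2(L-1)\rfloor,k-|J|\}$, and accept if either of the following tests accepts.

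- The doubling test on $\overline J$, of length $M$ with $100\le\varepsilon M^2<400$.
- If $k'\ge1$, the tester of Theorem 3.7 for the spectral sample with $J$ removed, with parameters $k',\varepsilon$ and error $1/100$.

*YES instances.* If $\operatorname{Inf}_{\overline J}\le\tau$, the first test accepts with probability at least $0.99$ by Lemma 2.4(1). Under the other alternative, $|K\setminus J|\le k'$. Then either $k'=0$ and $\operatorname{Inf}_{\overline J}=0$, or the second test has a YES instance.

*NO instances.* By Fact 2.1, $\operatorname{Inf}_{\overline{J\cup T}}\ge\varepsilon$ whenever $|T|\le k'$. Each test accepts with probability at most $1/100$.

*Query complexity.* The cost is $O(\sqrt{L/\varepsilon})$. Every function that is not a $k$-junta is $2^{-n}$-far from all of them. So we may always run the tester with $\varepsilon=2^{-n}$, where $L=1$ and the cost is $O(2^{n/2})$. ∎

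### 4.2 Lower bound

**Theorem 4.3.** *For $n\ge2k$ and $0<\varepsilon\le1/8$, testing Boolean $k$-juntas requires $\Omega(\min\{2^{n/2},\sqrt{L/\varepsilon}\})$ queries.*

**Lemma 4.4.** *Let $X$ be a $\lambda$-matrix with $2^r$ rows and $m$ columns. Suppose that $\delta\le1/4$, $\delta2^r\ge16m$ and every $\lambda_j\ge12\delta/m$. With probability at least $19/20$, every set of at least $m/3$ columns meets at least $\delta2^r$ rows.*

*Proof.* Each row meets a fixed such set with probability at least $1-e^{-4\delta}\ge2\delta$. The Chernoff bound and a union bound give failure probability at most $2^me^{-\delta2^r/4}\le(2e^{-4})^m<1/20$. ∎

*Proof of Theorem 4.3.* Let $h\ge0$ be the largest integer with $16h2^h\le\varepsilon2^k$. Then $h<k$ and $L\le2h+6$.

*Case $h\ge1$.* At least one query is needed. Suppose that $1\le q\le\sqrt{h/\varepsilon}/210$ queries suffice. Put $r=k-h$, $m=2h$ and $\delta=2\varepsilon$. Draw $\lambda_j=\sin^2\theta_j$ independently from $\pi_0$ or $\pi_1$ with $D=2q$. For a $\lambda$-matrix with rows indexed by $z\in\{0,1\}^r$, define
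$$f(z,y)=\bigoplus_{i\le r}z_i\oplus\bigoplus_{j\in X_z}y_j.$$
Under $\pi_0$, this is a $k$-junta with probability at least $9/10$.

Under $\pi_1$, Lemma 4.4 applies. Flipping any $z_i$ changes $f$ on at least half of the inputs, so a junta that omits $z_i$ has distance at least $1/4$. Any other $k$-junta omits at least $h$ of the $y_j$. It errs on half of each row that meets them. So $f$ is $\varepsilon$-far with probability at least $19/20$.

The acceptance probability has degree at most $2q$ in the signs $(-1)^{f(z,y)}$ [BBC+01]. Given $\lambda$, a product of at most $2q$ signs has mean $\pm\prod_j(1-2\lambda_j)^{e_j}$ with all $e_j\le2q$. So the two mean acceptance probabilities are equal. But they are at least $3/5$ and at most $1/3+1/20$. Hence $q=\Omega(\sqrt{L/\varepsilon})$.

*Case $h=0$.* Now $L\le6$. Put $r=\min\{n,\lfloor\log(1/\varepsilon)\rfloor\}$, and let $g$ on $r$ bits be zero or the indicator of one point. Let $f$ be the XOR of $g$ with $\max\{0,k+1-r\}$ new bits.

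If $g=0$, then $f$ is a $k$-junta. Otherwise $f$ has more than $k$ coordinates of influence at least $2^{1-r}$, so its distance is at least $2^{-r}\ge\varepsilon$. Distinguishing these cases takes $\Omega(2^{r/2})$ queries [BBBV97]. ∎

## 5 Junta Unitary Testing

### 5.1 The standard model

*Proof of Theorem 1.1(2).* For the upper bound, apply Theorem 3.7 to the spectral sample with $\delta=\varepsilon^2/4$, using Facts 2.1 and 2.2.

For the lower bound, apply Theorem 3.10 with $\delta=2\varepsilon^2$. In its YES case, $U_\theta$ is a $k$-junta. In its NO case, $U_\theta$ is $\varepsilon$-far by Lemma 2.3. ∎

### 5.2 The forward-only model

*Proof of Theorem 1.1(3).* For the upper bound, apply Theorem 3.2 with $\delta=\varepsilon^2/6$ to the sets $X'$ that Fact 2.2 produces from $\Phi_U$. The number of samples is fixed, so the tester is nonadaptive.

For the lower bound, put $r=\lfloor k/2\rfloor$, $m=2k-r$ and $\delta=2\varepsilon^2$. Then $m/3\le k-r$, and $\delta2^r\ge16m$ for large $k$. Draw $\lambda$ from one of the priors of Lemma 3.5, a $\lambda$-matrix $X$ with $2^r$ rows, and independent uniform complex phases $g_z$. Pad the following unitary with identities:
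$$U=\sum_{z\in\{0,1\}^r}g_z|z\rangle\langle z|\otimes\sigma^{X_z},$$
where $\sigma^Y$ applies Pauli $Z$ to those of the $m$ data qubits that lie in $Y$.

*YES instances.* Under the sparse prior, with probability at least $9/10$, $U$ acts on at most $r+m/3\le k$ qubits.

*NO instances.* Group the terms of $U$ by the value of $X_z$. This shows that the data part of its spectral sample is a uniformly random row of $X$. Every set of at most $k$ qubits omits at least $m-k\ge m/3$ data qubits. By Lemmas 4.4 and 2.3, under the dense prior both $U$ and $\Phi_U$ are $\varepsilon$-far with probability at least $19/20$.

*Indistinguishability.* Purify a $q$-query tester, allowing it controlled forward queries, and expand each query as a sum over $z$. The accepted part of the final state is
$$\sum_h\Bigl(\prod_zg_z^{h_z}\Bigr)\phi_h.$$
Here $h$ ranges over vectors of nonnegative integers with sum at most $q$. The vector $\phi_h$ is independent of $g$ and depends only on the rows $X_z$ with $h_z>0$.

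Distinct monomials in $g$ are orthonormal. The acceptance probability averaged over $g$ is therefore $\sum_h\|\phi_h\|^2$, which is $q$-local. Its means under the two priors are at least $3/5$ and at most $1/3+1/20$. Lemma 3.5 gives $q=\Omega(k/(\varepsilon^2\log k))$. ∎

## 6 Junta Channel Testing

*Proof of Theorem 1.1(4).* For the upper bound, apply Theorem 3.2 with $\delta=\varepsilon^2/6$ to the sets $X'$ of Fact 2.2, using Fact 2.1.

For the lower bound, take $\Phi_U$ with $U$ as in Section 5.2. It is a $k$-junta whenever $U$ is, and its distance under the dense prior was established there. A query to $\Phi_U$ is a forward query to $U$, so the same indistinguishability argument applies. ∎
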